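# The graphoid closure of two independence statements: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baioletti, Busanello and Vantaggi proved that the graphoid closure of two conditional independence statements, over a finite set of variables, is covered by at most eleven explicit triples. We give a short, self-contained proof. Their case tables and their reduction by projections are replaced by one invariant of generalized contraction and intersection. The correctness and completeness of their inference rules and closure algorithms follow.

*Keywords:* Conditional independence; Graphoids; Dominant triples; Fast closure

## 1. Introduction

Conditional independence under a strictly positive probability obeys the five graphoid properties [3,4,6]. The closure of a set of statements under these properties can be exponentially large. It is therefore useful to describe it by a few triples, from which all the others follow by symmetry, decomposition and weak union alone.

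For semi-graphoids, where intersection is not assumed, this approach is due to Studený [8–10]. He showed that the closure of two statements has at most 19 dominant triples, up to symmetry. Matúš [5] later studied semi-graphoids with two generators through canonical forms.

For graphoids, Baioletti, Busanello and Vantaggi [1, Theorem 29] proved that the closure of any two triples $\theta_1,\theta_2$ is described by an explicit set $K(\theta_1,\theta_2)$ of at most eleven triples. This theorem underlies their single inference rule U and their algorithm FC1 (see also [2]). Their proof, the only one known to us, first treats "almost complete" pairs by applying the generalized rules to the members of $K(\theta_1,\theta_2)$ in all possible ways. Three tables with 192 entries are printed, and the remaining tables are omitted as similar. Four lemmas on projections then carry the result to other pairs, and a separate case analysis derives the eleven triples.

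Our aim is to prove the same theorem, for all pairs, without these computations. We give three conditions that hold for $\theta_1,\theta_2$ and pass from the premises of a generalized rule to its conclusion (Lemma 6). The eleven triples can be read off from these conditions (Lemma 7).

These two lemmas are the new part of the paper. Propositions 1 and 2 and the results of Section 4.1 come from [1], which builds on [9,10]. We prove them too, so that no outside result is used.

Section 2 fixes the notation and Section 3 recalls the generalized rules. Section 4 proves the theorem and its consequences for the algorithms, and Section 5 concludes.

## 2. Graphoids

Let $S$ be a finite set. A *triple* is an ordered triple $\theta=(A,B,C)$ of pairwise disjoint subsets of $S$, with $A$ and $B$ nonempty. We call $A,B$ its *sides*, $C$ its *conditioning set* and $X=A\cup B\cup C$ its *support*. A triple is determined by its sides and its support, so we also write $\theta=[A,B]_X$. Its transpose is $\theta^T=(B,A,C)$. We say that $\theta$ *splits* two elements if one lies in $A$ and the other in $B$.

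The graphoid properties are the following rules, in which every expression must be a triple.

- **G1** (symmetry): $(A,B,C)\vdash(B,A,C)$.
- **G2** (decomposition): $(A,B,C)\vdash(A,B',C)$ for $B'\subseteq B$.
- **G3** (weak union): $(A,B,C)\vdash(A,B',C\cup(B\setminus B'))$ for $B'\subseteq B$.
- **G4** (contraction): $(A,B,C\cup D),\ (A,C,D)\vdash(A,B\cup C,D)$.
- **G5** (intersection): $(A,B,C\cup D),\ (A,C,B\cup D)\vdash(A,B\cup C,D)$.

The *closure* $\operatorname{cl}J$ of a set $J$ of triples is its smallest superset closed under G1–G5.

## 3. Generalized inference rules

### 3.1. Generalized inclusion

A triple $\tau$ is *g-included* in $\theta$, written $\tau\sqsubseteq\theta$, if it can be derived from $\theta$ by G1–G3. A triple $(A',B',C')$ with support $X'$ *dominates* a triple $(A,B,C)$ with support $X$ if

$$A\subseteq A',\qquad B\subseteq B',\qquad C'\subseteq X\subseteq X'. \tag{1}$$

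In that case $C'\subseteq C$, because $C'$ is disjoint from $A\cup B$.

**Proposition 1.** *We have $\tau\sqsubseteq\theta$ if and only if $\theta$ or $\theta^T$ dominates $\tau$.*

**Proof.** The rules G1–G3 can only exchange or shrink the sides, shrink the support and enlarge the conditioning set. This gives necessity. Conversely, assume (1). By G1 and G2, delete from $A'$ and $B'$ the elements outside $X$. By G1 and G3, move their remaining elements outside $A\cup B$ to the conditioning set. The result is $[A,B]_X$. □

Let ${\downarrow}J$ be the set of triples g-included in some member of $J$. As in [1], we write $H\sqsubseteq J$, and say that $J$ *covers* $H$, if $H\subseteq{\downarrow}J$.

### 3.2. Generalized contraction and intersection

Let $\theta_i=(A_i,B_i,C_i)$ have support $X_i$, for $i=1,2$, and put

$$Y=X_1\cap X_2,\qquad \Gamma=(C_1\cap C_2)\cup(C_1\cap A_2)\cup(A_1\cap C_2).$$

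We call the pair *linked* if $C_1\cup C_2\subseteq Y$. For a linked pair with $A_1\cap A_2\neq\emptyset$, let

$$gc(\theta_1,\theta_2)=\bigl(A_1\cap A_2,\ (B_1\setminus C_2)\cup(B_2\cap Y),\ C_2\cup(C_1\cap A_2)\bigr), \tag{2}$$

$$gi(\theta_1,\theta_2)=\bigl(A_1\cap A_2,\ (B_1\cap Y)\cup(B_2\cap Y),\ \Gamma\bigr). \tag{3}$$

In each formula the second side is written as a union of two sets. The operation is defined exactly when both sets are nonempty and their union has at least two elements. These are the operations of [1, Propositions 8 and 9], which go back to [10].

The set $Y$ is the disjoint union of the nine intersections of a component of $\theta_1$ with a component of $\theta_2$. Hence (2) has support $Y\cup B_1$ and (3) has support $Y$. Both conditioning sets lie in $C_1\cup C_2$.

The rules G4\* and G5\* deduce from two triples any defined value of $gc$ and $gi$, respectively, where either argument may first be transposed. The closure of $J$ under these two rules is denoted by $J^*$.

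**Proposition 2.** *Suppose that G4 or G5 yields $\tau$ from two premises g-included in $\theta_1$ and $\theta_2$, respectively. Then $\tau$ is g-included in a conclusion of the corresponding generalized rule applied to $\theta_1,\theta_2$. Consequently $\operatorname{cl}J\sqsubseteq J^{\ast}$ for every $J$.*

**Proof.** Let $\tau=(A,B\cup C,D)$ have support $X$, with premises as displayed in G4 or G5. After transposing $\theta_1,\theta_2$ if necessary, we may assume that they dominate the premises. The conditioning set of each premise lies in the support of the other, so $\theta_1,\theta_2$ are linked. Moreover,

$$C_1\cup C_2\subseteq X,\qquad A\subseteq A_1\cap A_2,\qquad C\subseteq B_2\cap Y,\qquad D\subseteq Y.$$

For G4 we have $C_2\subseteq D$, so $B\subseteq B_1\setminus C_2$ and $X\subseteq Y\cup B_1$. For G5 we have $B\subseteq B_1\cap Y$ and $X\subseteq Y$. Since $B$ and $C$ are nonempty and disjoint, the triple (2), respectively (3), is defined. By (1) it dominates $\tau$.

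It follows that ${\downarrow}J^*$ is closed under G1–G5. As it contains $J$, it contains $\operatorname{cl}J$. □

## 4. The closure of a pair and the unique inference rule

Fix $\theta_1,\theta_2$, with the notation of Section 3.2. We call the four sets $A_1\cap A_2$, $A_1\cap B_2$, $B_1\cap A_2$ and $B_1\cap B_2$ the *corners*. The following is the set $K$ of [1, Definitions 19 and 20, Eq. (4)], with undefined triples left out as they are there.

**Definition 3.** If the pair is not linked, then $K(\theta_1,\theta_2)=\{\theta_1,\theta_2\}$. If it is linked, then $K(\theta_1,\theta_2)$ consists of $\theta_1$, $\theta_2$ and the following triples.

- The triple
$$\hat\theta(\theta_1,\theta_2)=\bigl[A_1\cap A_2,\ B_1\cup(B_2\cap Y)\bigr]_{Y\cup B_1},$$
whose conditioning set is $\Gamma$, and its seven variants obtained by transposing or exchanging the arguments. Each is included when its first side is nonempty.
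- The triple
$$\nu=\bigl[(A_1\cap B_2)\cup(B_1\cap A_2),\ (A_1\cap A_2)\cup(B_1\cap B_2)\bigr]_Y,$$
whose conditioning set is $C_1\cup C_2$. It is included when at least three corners are nonempty.

We abbreviate this set to $K$. Transposing or exchanging $\theta_1,\theta_2$ changes $K$ only by transposing some of its members.

We first derive the members of $K$. The opening step is the usual passage from pairwise to joint independence by intersection, which goes back to Pearl and Paz [6]; see also [7, Lemma 3].

**Lemma 4.** *For every pair, $K\subseteq\operatorname{cl}\{\theta_1,\theta_2\}$.*

**Proof.** We may assume that the pair is linked. Let $P,Q\subseteq Y$ be nonempty sets such that every pair in $P\times Q$ is split by $\theta_1$ or $\theta_2$. We claim that $[P,Q]_Y$ lies in the closure. For $p\in P$ and $q\in Q$, the triple $[\{p\},\{q\}]_Y$ is g-included in $\theta_1$ or $\theta_2$, by (1). For disjoint $B,B'$, rule G5 reads

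$$[A,B]_Y,\ [A,B']_Y\vdash[A,B\cup B']_Y.$$

So we can join the elements of $Q$ one at a time and then, using G1, those of $P$. This proves the claim, which applies directly to $\nu$.

For $\hat\theta=\hat\theta(\theta_1,\theta_2)$, put $P=A_1\cap A_2$, $Q=(B_1\cup B_2)\cap Y$ and $R=B_1\setminus Y$. Then $\hat\theta=(P,R\cup Q,\Gamma)$. If $Q\ne\emptyset$, the claim gives $(P,Q,\Gamma)$. If $R\neq\emptyset$, then $(P,R,Q\cup\Gamma)\sqsubseteq\theta_1$ by (1). If both are nonempty, G4 yields $\hat\theta$; otherwise $\hat\theta$ is the one triple just obtained. The seven variants follow by symmetry. □

For the converse we introduce the invariant.

**Definition 5.** Let $\theta_1,\theta_2$ be linked. A triple $[A,B]_X$ is *admissible* if the following conditions hold.

- (i) $Y\subseteq X\subseteq X_i$ for some $i\in\{1,2\}$.
- (ii) Every pair in $A\times B$ is split by $\theta_1$ or $\theta_2$.
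- (iii) For $i=1,2$, if $X\setminus Y$ meets one side of $\theta_i$, then the other side of $\theta_i$ contains $A$ or $B$.

Condition (iii) was suggested by moralization in graphical models [4], where the presence of a variable joins its parents. No fact about graphs is needed.

**Lemma 6.** *If $\theta_1,\theta_2$ are linked, every member of $\{\theta_1,\theta_2\}^{\ast}$ is admissible.*

**Proof.** Each $\theta_i$ is admissible, since $X_i\setminus Y$ meets no side of the other triple. Transposition preserves admissibility. Now let $[A,B]_X$ be the value of $gc$ or $gi$ at two admissible triples $[A',B']_{X'}$ and $[A'',B'']_{X''}$. In both cases, (2) and (3) give

$$A=A'\cap A'',\qquad B\subseteq B'\cup B'',\qquad X'\cap X''\subseteq X\subseteq(X'\cap X'')\cup B'. \tag{4}$$

Hence $Y\subseteq X\subseteq X'$, which gives (i). Every pair in $A\times B$ lies in $A'\times B'$ or in $A''\times B''$, which gives (ii).

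For (iii), let $p\in X\setminus Y$ lie in one side of $\theta_i$, and let $F$ be the other side. Suppose that $A\not\subseteq F$. Then neither $A'$ nor $A''$ is contained in $F$. Since $p\in X'$, condition (iii) for the first triple gives $B'\subseteq F$. Thus $p\notin B'$, and so $p\in X''$ by (4). Condition (iii) for the second triple now gives $B''\subseteq F$. Therefore $B\subseteq F$. □

**Lemma 7.** *If $\theta_1,\theta_2$ are linked, every admissible triple belongs to ${\downarrow}K$.*

**Proof.** Let $\tau=[A,B]_X$ be admissible. We may transpose $\tau$, and transpose or exchange $\theta_1,\theta_2$, without changing the hypothesis or the conclusion. All conditioning sets in $K$ lie in $Y\subseteq X$, so in (1) we need only compare sides and supports. By (i) we may assume $X\subseteq X_1$, so that $X\setminus Y\subseteq A_1\cup B_1$.

*Case 1: $X\setminus Y$ meets both $A_1$ and $B_1$.* By (iii), each of the disjoint sets $A_1,B_1$ contains one of $A,B$. Hence $\tau\sqsubseteq\theta_1$.

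*Case 2: either $X\setminus Y$ meets exactly one of $A_1,B_1$, or $X=Y$ and one of $A,B$ lies in a side of $\theta_1$ or $\theta_2$.* By symmetry, using (iii) in the first alternative, we may assume

$$A\subseteq A_1,\qquad X\subseteq Y\cup B_1.$$

If $B\subseteq B_1$, then $\tau\sqsubseteq\theta_1$. Otherwise take $b\in B\setminus B_1$. By (ii), $\theta_2$ splits $b$ from every element of $A$. So $A$ lies in one side of $\theta_2$, say $A\subseteq A_1\cap A_2$. Then (ii) gives

$$B\subseteq(B_1\cup B_2)\cap X\subseteq B_1\cup(B_2\cap Y),$$

and hence $\tau\sqsubseteq\hat\theta(\theta_1,\theta_2)$.

*Case 3: $X=Y$ and neither $A$ nor $B$ lies in a side of $\theta_1$ or $\theta_2$.* If some $a\in A$ were outside both sides of $\theta_i$, then $\theta_{3-i}$ would split $a$ from every element of $B$, and $B$ would lie in a side. So $A$, and likewise $B$, is contained in the union of the corners.

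Each of $A,B$ meets at least two corners, since a corner lies in a side. By (ii), no corner meets both. Thus $A$ meets exactly two corners and $B$ meets the other two, so $\nu\in K$. The two corners met by $A$ do not lie in a common side of $\theta_1$ or $\theta_2$. Their union is therefore a side of $\nu$, and $\tau\sqsubseteq\nu$. □

We can now prove the main theorem of [1].

**Theorem 8.** *For any two triples $\theta_1,\theta_2$,*

$$\{\theta_1,\theta_2\}^*\sqsubseteq K(\theta_1,\theta_2)\qquad\text{and}\qquad K(\theta_1,\theta_2)\sqsubseteq\{\theta_1,\theta_2\}^*.$$

*Moreover,* ${\downarrow}K(\theta_1,\theta_2)={\downarrow}\{\theta_1,\theta_2\}^*=\operatorname{cl}\{\theta_1,\theta_2\}$.

**Proof.** All the assertions follow from the chain

$$\{\theta_1,\theta_2\}^*\ \sqsubseteq\ K\ \subseteq\ \operatorname{cl}\{\theta_1,\theta_2\}\ \sqsubseteq\ \{\theta_1,\theta_2\}^*.$$

The second relation is Lemma 4 and the third is Proposition 2. For a linked pair, the first follows from Lemmas 6 and 7.

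If the pair is not linked, no generalized rule combines $\theta_1$ with $\theta_2$, however they are ordered or transposed. Also, $gc$ and $gi$ can only return $\theta$ at $(\theta,\theta)$, and they are undefined at $(\theta,\theta^T)$. Hence $\{\theta_1,\theta_2\}^*\subseteq\{\theta_1,\theta_1^T,\theta_2,\theta_2^T\}\sqsubseteq K$. □

In particular, any conclusion of G4\* or G5\* lies in the graphoid closure of its two premises. So these rules never lead out of ${\downarrow}K$, which is the closedness of $K$ asserted in [1, Theorems 21 and 27].

### 4.1. Correctness and completeness of the rule and the algorithms

Let $H_{/\sqsubseteq}$ be the set of *maximal* members of $H$: those $\tau\in H$ that are g-included in no member other than $\tau$ and $\tau^T$. By (1), triples g-included in each other agree up to transposition. Since $H$ is finite, it follows that ${\downarrow}(H_{/\sqsubseteq})={\downarrow}H$.

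The *fast closure* of $J$ is $J_*=(J^*)_{/\sqsubseteq}$. The rule U deduces from $\theta,\theta'$ any member of $\{\theta,\theta'\}_*$, and $J^+$ denotes the closure of $J$ under U. By Theorem 8, the conclusions of U are the maximal members of $K(\theta,\theta')$, up to transposition.

**Corollary 9.** *For every set $J$ of triples,* ${\downarrow}J^*={\downarrow}J_*={\downarrow}J^+=\operatorname{cl}J$.

**Proof.** By Theorem 8, the rules G4\*, G5\* and U do not lead out of $\operatorname{cl}J$. Together with Proposition 2, this settles $J^*$ and $J_*$. For $\theta,\theta'\in J^+$ we have $\operatorname{cl}\{\theta,\theta'\}={\downarrow}\{\theta,\theta'\}_*\subseteq{\downarrow}J^+$. Each graphoid rule has at most two premises, so ${\downarrow}J^+$ is closed under G1–G5 and contains $\operatorname{cl}J$. □

The algorithms of [1] start from $J_0=N_0=J$ and compute

$$N_k=\bigcup_{\theta\in J_{k-1},\ \theta'\in N_{k-1}}\Phi(\theta,\theta'),\qquad J_k=(J_{k-1}\cup N_k)_{/\sqsubseteq}.$$

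They return $J_k$ as soon as $J_k=J_{k-1}$. In FC1, the set $\Phi(\theta,\theta')$ is $\{\theta,\theta'\}_*$, or $K(\theta,\theta')$ in the implemented version. In FC2, it consists of the conclusions of G4\* and G5\* from $\theta,\theta'$, taken in either order. The next result contains [1, Theorems 17 and 36].

**Theorem 10.** *For every set $J$ of triples, each of these algorithms terminates, and its output $H$ satisfies ${\downarrow}H=\operatorname{cl}J$. Hence $H\sqsubseteq J_{\ast}$ and $J_{\ast}\sqsubseteq H$.*

**Proof.** Let $\Delta(\theta,\theta')$ be the set of conclusions of G4 or G5 with one premise g-included in $\theta$ and the other in $\theta'$, in either order. By Proposition 2 and Theorem 8, each choice of $\Phi$ satisfies

$$\Delta(\theta,\theta')\sqsubseteq\Phi(\theta,\theta')\subseteq\operatorname{cl}\{\theta,\theta'\}.$$

The sets ${\downarrow}J_k$ thus increase within the finite set $\operatorname{cl}J$ and eventually become constant. From then on, the members of $J_k$ are maximal in this constant set and are never discarded. So the sets $J_k$ themselves increase, and the algorithm stops.

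We show by induction on $k\ge1$ that $\Delta(\theta,\theta')\sqsubseteq J_k$ for all $\theta,\theta'\in J_{k-1}$. If one of the two lies in $N_{k-1}$, as always happens for $k=1$, then $\Delta(\theta,\theta')\sqsubseteq N_k\sqsubseteq J_k$. Otherwise both lie in $J_{k-2}$, and the induction hypothesis gives $\Delta(\theta,\theta')\sqsubseteq J_{k-1}\sqsubseteq J_k$.

When $J_k=J_{k-1}$, the set ${\downarrow}J_k$ is therefore closed under G1–G5. It contains $J$, so it equals $\operatorname{cl}J$. The last assertion follows from Corollary 9. □

## 5. Conclusions

Once a pair is linked, the proof that its eleven triples cover everything produced by the generalized rules uses only the relations (4), which contraction and intersection share. The members of $K$ never have to be combined with one another, and empty intersections need no reduction to a generic case.

Admissibility also characterizes the closure: for a linked pair, a triple is derivable exactly when it is g-included in an admissible triple. It would be interesting to know whether a refinement of Definition 5 gives an equally short proof of Studený's list of 19 triples for semi-graphoids.

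## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: Inferential rules and algorithms, International Journal of Approximate Reasoning 50 (2009) 1097–1114.

[2] M. Baioletti, G. Busanello, B. Vantaggi, Closure of independencies under graphoid properties: some experimental results, in: Proceedings of the 6th International Symposium on Imprecise Probability: Theories and Applications, Durham, 2009.

[3] A.P. Dawid, Conditional independence in statistical theory, Journal of the Royal Statistical Society B 41 (1979) 1–31.

[4] S.L. Lauritzen, Graphical Models, Clarendon Press, Oxford, 1996.

[5] F. Matúš, Towards classification of semigraphoids, Discrete Mathematics 277 (2004) 115–145.

[6] J. Pearl, A. Paz, Graphoids: a graph-based logic for reasoning about relevance relations, in: Advances in Artificial Intelligence II, North-Holland, Amsterdam, 1987, pp. 357–363.

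[7] J.M. Peña, Representing independence models with elementary triplets, arXiv:1612.01095, 2016.

[8] M. Studený, Semigraphoids are two-antecedental approximations of stochastic conditional independence models, in: Proceedings of the Conference on Uncertainty in Artificial Intelligence, 1994; arXiv:1302.6847.

[9] M. Studený, Semigraphoids and structures of probabilistic conditional independence, Annals of Mathematics and Artificial Intelligence 21 (1997) 71–98.

[10] M. Studený, Complexity of structural models, in: Proceedings of Prague Stochastics '98, Prague, 1998, pp. 521–528.
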